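# COMPRESSION BELOW THE REPRESENTATION DIMENSION: MINIMUM-WIDTH NETWORKS LEARN SIMPLE AND BOUNDED-CLASS NILPOTENT GROUPS FROM ALMOST LINEARLY MANY PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard way to multiply in a group of order $Q$ with one hidden layer uses matrix representations, whose dimensions can be polynomial in $Q$. We show that learning does not require this width on broad families of groups. For every finite simple group, and more generally every group with trivial Frattini subgroup, $\exp(O(\sqrt{\log Q}\,(\log\log Q)^5))$ ReLU gates compute all but a vanishing fraction of the multiplication table. Width $Q^{o(1)}$ also suffices for nilpotent groups of bounded class, for multiplication in finite rings, and for modular polynomials of bounded degree. On all these tasks, $Q^{1+o(1)}$ random entries ensure, with high probability, that every minimum-width interpolant has vanishing held-out error. The exponent 1 is optimal for groups.

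This separates compression from weight decay. In wide one-hidden-layer networks with decay strength at least $Q^{-O(1)}$, every near-minimizer of regularized cross-entropy has held-out cross-entropy $\Omega(\log Q)$ up to $Q^{4/3-o(1)}$ samples on $\mathrm{PSL}_2(p)$. The same holds up to $Q^{3/2-o(1)}$ samples on $\mathrm{AGL}_1(p)$ and up to $Q^{2-o(1)}$ on a suitable modular table. Finally, with quadratic gates or the restricted ReLU gates of our construction, computing the whole table of $\mathrm{PSL}_2(p)$ requires polynomial width, whatever the size of the weights.

## 1 INTRODUCTION

Occam's razor explains generalization when the observations have a fit much smaller than a lookup table [7]. Group multiplication gives a clean test of this principle: a learner sees some entries of a $Q\times Q$ table and predicts the others [21]. The paper *Compression Selects Structure* [3] measures a predictor by its effective gate complexity (EGC). For one hidden layer, this is the least width that reproduces all its predictions. That paper proves that every group law has EGC $O(\sqrt Q\log Q)$. Together with its counting bound, this shows that minimum-EGC interpolants generalize once the sample size is well above $Q^{3/2}\log^2Q$.

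The factor $\sqrt Q$ is the largest possible dimension of an irreducible representation. Abelian groups avoid it, but some groups have no small representations. For example, every nontrivial irreducible representation of $\mathrm{PSL}_2(p)$ has dimension $\Omega(Q^{1/3})$. Representations also appear in trained networks and in theories of their training [8, 15, 18]. One might therefore expect their dimensions to set the amount of data that compression needs.

We ask two questions. At what sample size does compression begin to generalize? And is weight decay, proposed in [3] as a mechanism for compression, as economical with data as compression itself?

**Main Contributions.** For broad families of tasks, the answer to the first question is $Q^{1+o(1)}$, regardless of representation dimensions. Theorem 3.1 and Proposition 3.2 give one-hidden-layer networks of width $Q^{o(1)}$ that are correct on almost all inputs. They cover all simple groups, all groups with trivial Frattini subgroup, nilpotent groups of bounded class, finite rings, and modular polynomials of bounded degree. The few observed errors can be repaired cheaply, so every minimum-EGC interpolant generalizes (Theorem 3.3 and Corollary 3.4).

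The answer to the second question is no, when performance is measured by held-out cross-entropy. Corollary 4.2 gives the following separations for one hidden layer of width at least $16Q^2$ and decay strength $Q^{-O(1)}\le\lambda\le1$.

| Task | Samples sufficient for minimum EGC | Samples at which weight decay still has held-out cross-entropy $\Omega(\log Q)$ |
|---|---|---|
| $\mathrm{PSL}_2(p)$ | $Q^{1+o(1)}$ | $o(Q^{4/3}/\log^2Q)$ |
| $\mathrm{AGL}_1(p)$ | $Q^{1+o(1)}$ | $o(Q^{3/2}/\log^2Q)$ |
| A suitable table $\alpha_ab+\beta_a \bmod p$ | $Q^{1+o(1)}$ | $o(Q^{2}/\log^8Q)$ |

The last row spans the whole range from about one sample per row to almost the full table. Proposition 3.5 shows that allowing errors is essential to our construction. With the same kind of gates, the exact law of $\mathrm{PSL}_2(p)$ needs width $\Omega(Q^{1/24})$.

The results are asymptotic and do not provide an efficient training algorithm. They also do not cover every finite group. For an arbitrary group, we compress the product only modulo an abelian normal subgroup.

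**Related Works.** The closest work is [3], from which we take the model, the counting argument, and the gates that repair isolated entries. It also gives very narrow networks with *two* hidden layers for certain affine group actions. Our results concern one hidden layer. Mohamadi et al. [17] obtain an $\widetilde O(p^{5/3})$ sample bound for modular addition with norm-bounded quadratic networks. Morwani et al. [18] and Marchetti et al. [15] explain the emergence of representations through margins and training dynamics. Varma et al. [22] propose comparing the norms of memorizing and generalizing solutions, the comparison behind Section 4. Musat [19] relates minimum weight norm to Kolmogorov complexity in a different model.

Our starting idea comes from circuit complexity. The parity of many bits can be computed on most inputs by interpolating near the typical value of their sum [4, 1]. Alman and Williams [2] used this to show that Hadamard matrices are not rigid. We apply the idea recursively to polynomial phases, express nilpotent multiplication through such phases, and let the output layer resolve a central series one level at a time. The lower bounds use Gowers's mixing argument [13], Forster's isotropic position [9], and Aubrun's theorem on randomizing channels [5].

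## 2 PROBLEM SETUP

Let $A$ be a set of size $Q\ge3$. A *table* is a map $B:A\times A\to A$, and the law of a group $G$ is the table $B_G(a,b)=ab$. The learner observes $B$ on a uniformly random $n$-element set $S\subseteq A^2$, where $n\le Q^2/2$. An *interpolant* is a table $\widehat B$ that agrees with $B$ on $S$. Its held-out error $\mathrm{err}_{\rm out}(\widehat B)$ is the fraction of $A^2\setminus S$ on which it differs from $B$. We write $e(x)=\exp(2\pi ix)$.

### 2.1 ONE-HIDDEN-LAYER NETWORKS AND EGC

A network with $m$ gates has logits
$$F(a,b)=\sum_{j=1}^m w_j\,\sigma\big(u_j(a)+v_j(b)+\beta_j\big),\qquad u_j,v_j,w_j\in\mathbb R^A,\quad\beta_j\in\mathbb R,\tag{2.1}$$
where $\sigma(x)=\max\{x,0\}$. It predicts the label $z$ that maximizes $F_z(a,b)$, with ties broken by a fixed order.

**Definition 2.1 (EGC [3]).** The effective gate complexity $\kappa(\widehat B)$ is the least $m$ for which a network (2.1) predicts $\widehat B$ on all of $A^2$.

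Minimum-EGC interpolants are thus the prediction tables of the narrowest networks that fit the sample.

### 2.2 AFFINE TABLES

An *affine map* of a group $N$ has the form $x\mapsto g\,\vartheta(x)$, where $g\in N$ and $\vartheta$ is an endomorphism.

**Definition 2.2 (Affine table).** Let $c\ge1$ and $t\ge2$ be integers. A table $B$ is *$(c,t)$-affine* if there are

- a nilpotent group $N$ of class at most $c$ and order at most $2^t$,
- an injective label code $(\iota_1,\dots,\iota_r):A\to N^r$ with $r\le t$, and
- maps $y_j:A\to N$ and affine maps $\varphi_{a,j}$ of $N$,

such that
$$\iota_j(B(a,b))=\varphi_{a,j}(y_j(b))\qquad\text{for all }a,b\in A,\ j\le r.\tag{2.2}$$

The maps $\varphi_{a,j}$ may depend arbitrarily on $a$. Only the auxiliary group $N$ must be nilpotent. For a matrix group, it is the vector space on which the matrices act.

## 3 WHY COMPRESSION NEEDS ALMOST LINEARLY MANY SAMPLES

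We first approximate affine tables by narrow networks and identify the tasks this covers. We then deduce generalization and compare approximate with exact realization.

### 3.1 NARROW NETWORKS FOR AFFINE TABLES

**Theorem 3.1 (Approximate compression).** *For every $c\ge1$ there is a constant $C_c$ with the following property. Let $B$ be $(c,t)$-affine, let $0<\varepsilon\le1/2$, and choose a probability distribution $\mu_a$ on $A$ for each row $a$. Some network with at most*
$$M_c(t,\varepsilon)=\exp\Big(C_c\,\big(t\log(t/\varepsilon)\big)^{1-2^{-c}}\log^4t\Big)\tag{3.1}$$
*gates has a prediction table $\widehat B$ satisfying*
$$\mu_a\{b:\widehat B(a,b)\ne B(a,b)\}\le\varepsilon\qquad\text{for every }a.$$
*Each embedding coordinate $v_j$ of this network takes at most two values.*

Appendices A and B give the proof. To see the idea, consider an inner product of $t$-bit vectors modulo 2. After random shifts, the corresponding integer sum lies in a known window of length $O(\sqrt{t\log(1/\varepsilon)})$ with probability $1-\varepsilon$. On that window, reduction modulo 2 is a polynomial of the same degree. Each of its monomials is a function of $a$ times a bit depending on $b$, and costs two gates.

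For nilpotent $N$, we repeat this interpolation once per level of nilpotency. The formula for one level of the answer also involves the earlier levels. The output weights of each candidate label supply those levels, so no second hidden layer is needed.

The Frattini subgroup $\Phi(G)$ is the intersection of the maximal subgroups of $G$. It is trivial for simple groups and for all primitive permutation groups, including symmetric groups and $\mathrm{AGL}_1(p)$.

**Proposition 3.2 (Tasks with short affine descriptions).**

1. *If $G$ acts faithfully by affine maps on a nilpotent group of class at most $c$ and order at most $Q^K$, where $K\ge1$, then $B_G$ is $(c,\lceil K\log_2Q\rceil)$-affine.*
2. *If $G$ is nilpotent of class at most $c$, then $B_G$ is $(c,\lceil\log_2Q\rceil)$-affine.*
3. *If $\Phi(G)=1$, then $B_G$ is $(1,O(\log Q))$-affine, with an absolute implied constant.*
4. *Multiplication in a ring of order $Q$ is $(1,\lceil\log_2Q\rceil)$-affine. A polynomial in $a,b$ modulo $Q$, of degree at most $d$ in $b$, is $(1,\lceil(d+1)\log_2Q\rceil)$-affine.*
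5. *Every finite group $G$ has an abelian normal subgroup $Z$ such that $G/Z$ acts faithfully by affine maps on a group of class at most 2 and order $|G|^{O(1)}$.*

Appendix C proves this; parts 3 and 5 use the classification of finite simple groups. Part 1 includes general and special linear groups over finite fields. It also includes the families $\mathscr G_{\rm ML}(M)$ of [3, Appendix J.5], for which such an action is constructed there. By part 5, for every finite group, $|G|^{o(1)}$ gates predict the coset $abZ$ on almost all pairs.

### 3.2 THE COMPRESSION WINDOW UNDER SPARSE SAMPLING

**Theorem 3.3 (Generalization of minimum-EGC interpolants).** *Let $B$ be $(c,t)$-affine, $0<\varepsilon\le1/2$, and $12Q\log Q\le n\le Q^2/2$. With probability at least $1-Q^{-2}$, some interpolant has EGC at most*
$$m_0=M_c(t,\varepsilon)+12\varepsilon n/Q,\tag{3.2}$$
*and every interpolant satisfies*
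$$\mathrm{err}_{\rm out}(\widehat B)\le C\,\frac{(\kappa(\widehat B)+1)\,Q\log Q}{n}.\tag{3.3}$$
*In particular, every minimum-EGC interpolant satisfies*
$$\mathrm{err}_{\rm out}(\widehat B)\le C'\log Q\left(\varepsilon+\frac{Q\,M_c(t,\varepsilon)}{n}\right).\tag{3.4}$$
*The constants $C,C'$ are absolute.*

The second term of (3.2) pays for storing the observed errors of the narrow network. Every budget $m\ge m_0$ with $m=o(n/(Q\log Q))$ therefore lies in the compression window of [3]: it admits an interpolant, and all interpolants within it generalize. Appendix D proves the theorem and the following consequence.

**Corollary 3.4 (Optimal sample exponent).** *Fix $c$ and $K$. Let $B$ be $(c,t)$-affine with $t\le K\log Q$, and let $Q$ be sufficiently large. If*
$$Q\exp\Big(C_{c,K}(\log Q)^{1-2^{-c}}(\log\log Q)^5\Big)\le n\le Q^2/2,\tag{3.5}$$
*then, with probability at least $1-Q^{-2}$, every minimum-EGC interpolant has held-out error $O(\log^{-2}Q)$.*

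*Conversely, for any group law and any sample of size at most $Q/2$, some minimum-EGC interpolant has held-out error at least $1/2-1/Q$.*

### 3.3 THE COST OF EXACT REALIZATION

The proof of Theorem 3.3 never realizes the whole group law. The next bound shows that gates of the kind in Theorem 3.1 cannot do so at comparable width.

**Proposition 3.5 (Exact realization needs large rank).** *Suppose every nontrivial irreducible complex representation of $G$ has dimension at least $D$. If real logits $F(a,b)=\sum_jw_jh_j(a,b)$ predict $ab$ for all $a,b\in G$, then the $Q\times Q$ matrices $h_j$ satisfy*
$$\sum_j\operatorname{rank}h_j\ge(D/4)^{1/8}-2.$$

Appendix F gives the proof, which assumes no bound on weights or margins. A ReLU gate with two-valued $v_j$ has rank at most two. For $\mathrm{PSL}_2(p)$, networks of such gates therefore need width $\Omega(Q^{1/24})$ to be correct everywhere, but only $Q^{o(1)}$ to be correct almost everywhere.

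The same gap holds for unrestricted networks with activation $x^2$. Their gates have rank at most three, and they compute each product in our construction by $\alpha\xi=\frac14[(\alpha+\xi)^2-(\alpha-\xi)^2]$. We do not prove an exact lower bound for unrestricted ReLU gates.

## 4 WEIGHT DECAY NEEDS MORE DATA THAN COMPRESSION

Let $\theta$ collect the parameters of (2.1). As in [3], consider
$$J(\theta)=\mathcal L_S(\theta)+\lambda R(\theta),\qquad R(\theta)=\tfrac12\|\theta\|_2^2,$$
where $\mathcal L_S$ is the mean training cross-entropy. Write $\mathcal L_{\rm out}$ for the mean cross-entropy on $A^2\setminus S$.

### 4.1 A LOWER BOUND THROUGHOUT THE NEAR-OPTIMAL REGION

Partition the labels into blocks of equal size $k\ge2$. Let $\Pi$ be the projection of $\mathbb R^A$ that subtracts the mean within each block, and put
$$\tau=\max_{\|u\|_2=\|v\|_2=\|w\|_2=1}\ \sum_{a,b}u(a)\,v(b)\,(\Pi w)(B(a,b)).\tag{4.1}$$

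**Theorem 4.1 (Held-out loss of near-minimizers).** *Suppose every row of $B$ is a permutation, the width is at least $16Q^2$, and $0<\lambda\le1$. For every sample of size $1\le n\le Q^2/2$, every $\theta$ with $J(\theta)\le2\min J$ satisfies*
$$\mathcal L_{\rm out}(\theta)\ge\log k-\frac{32\,\tau\sqrt n\,\log(Q/\lambda)}{Q}.\tag{4.2}$$

A wide network can memorize the sample with penalty $O(\sqrt{nQ}\log(Q/\lambda))$. A near-minimizer spends at most a constant times this amount. When $\tau$ is small, that is too little to correlate with the full table. Appendix E gives the details.

### 4.2 POLYNOMIAL SEPARATIONS

**Corollary 4.2 (Compression versus weight decay).** *Fix $K$, let $p\to\infty$ through primes, and take $Q^{-K}\le\lambda\le1$ and width at least $16Q^2$. The following hold for every sample and every $\theta$ with $J(\theta)\le2\min J$.*

1. *For $\mathrm{PSL}_2(p)$ and $n=o(Q^{4/3}/\log^2Q)$, we have $\mathcal L_{\rm out}\ge\log Q-o(1)$.*
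2. *For $\mathrm{AGL}_1(p)$ and $n=o(Q^{3/2}/\log^2Q)$, we have $\mathcal L_{\rm out}\ge\frac12\log Q-o(1)$.*
3. *For a suitable table $B(a,b)=\alpha_ab+\beta_a$ on $\mathbb F_p$, depending only on $p$, and $n=o(Q^2/\log^8Q)$, we have $\mathcal L_{\rm out}\ge\log Q-o(1)$.*

*All three tables are $(1,O(\log Q))$-affine, so Corollary 3.4 applies to them with $n=Q^{1+o(1)}$.*

The two methods can be compared in the same loss. Give probability $1-1/\log Q$ to the label predicted by a minimum-EGC interpolant, and spread the rest uniformly. By Corollary 3.4, the held-out cross-entropy is then $O(1/\log Q)$. In cases 1 and 3, weight decay improves on the uniform distribution by at most $o(1)$. This lower bound concerns predicted probabilities; it does not bound the accuracy of the largest logit.

## 5 CONCLUSION

For simple groups, nilpotent groups of bounded class, and the other short affine tables, minimum-width interpolation with one hidden layer generalizes from $Q^{1+o(1)}$ samples. It suffices to compress most of the rule and store the observed exceptions. In wide networks, cross-entropy with weight decay can need polynomially more data to reach low held-out loss, up to nearly the whole table.

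It remains open whether $Q^{1+o(1)}$ samples suffice for minimum EGC on every finite group. By Proposition 3.2(5), the missing case is a nonsplit extension with abelian kernel. A second question is whether an efficient training procedure can find interpolants as narrow as ours.

## A PROBABILISTIC POLYNOMIALS FOR POLYNOMIAL PHASES

Polynomials in Boolean variables are taken to be multilinear. One of degree at most $\Delta$ in $s$ variables has at most $(s+1)^\Delta$ monomials. Write $[j]_q\in\{0,\dots,q-1\}$ for the residue of $j$ modulo $q$.

**Lemma A.1 (Residues of polynomials).** *Let $P$ be an integer polynomial of degree at most $c\ge0$ in $s\ge1$ Boolean variables. Let $q\ge2$, $f:\mathbb Z_q\to\mathbb C$, and $\Lambda\ge1$. There is a finitely supported random complex polynomial $\widetilde P$ of degree at most*
$$E_c=(72q^2\Lambda s)^{1-2^{-c}}$$
*such that, for every $x\in\{0,1\}^s$,*
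$$\Pr\big[\widetilde P(x)\ne f(P(x)\bmod q)\big]\le\delta_c:=2c\,s^{c-1}e^{-2\Lambda}.$$

*Proof.* We use induction on $c$, simultaneously for all $P$ and $f$. For $c=0$, a constant works. Let $c\ge1$ and $E=E_{c-1}\ge1$. If $E\ge s$, use the exact multilinear representation, whose degree is at most $s\le E_c$.

Otherwise put $k=\lceil s/E\rceil$, so that $k\le\min\{s,2s/E\}$. Split the variables into blocks $I_1,\dots,I_k$ of size at most $\lceil s/k\rceil\le2E$. Assign each nonconstant monomial to the first block it meets, and the constant term to $I_1$. This writes $P=\sum_iP_i$. Fixing the variables of $I_i$ to an assignment $\xi$ turns $P_i$ into a polynomial $P_{i,\xi}$ of degree at most $c-1$.

Draw independent uniform shifts $\rho_1,\dots,\rho_k\in\mathbb Z_q$, and set $Y_i(x)=[P_i(x)+\rho_i]_q$. Given the shifts, induction supplies random polynomials $\widetilde Y_{i,\xi}$ of degree at most $E$ for $[P_{i,\xi}+\rho_i]_q$. Define
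$$\widetilde Y_i(x)=\sum_\xi\mathbf 1\{x_{I_i}=\xi\}\,\widetilde Y_{i,\xi}(x).$$
This has degree at most $3E$. At a fixed $x$ only one summand contributes, so $\widetilde Y_i(x)\ne Y_i(x)$ with probability at most $\delta_{c-1}$.

For fixed $x$, the $Y_i(x)$ are independent and uniform on $\{0,\dots,q-1\}$. By Hoeffding's inequality [20], their sum lies within $q\sqrt{k\Lambda}$ of $k(q-1)/2$, except with probability $2e^{-2\Lambda}$. Let $g$ be a univariate polynomial of degree at most $2q\sqrt{k\Lambda}$ such that
$$g(j)=f\Big(j-\sum_i\rho_i\bmod q\Big)$$
at every integer $j$ in this window. Take $\widetilde P=g(\sum_i\widetilde Y_i)$.

The failure probability is at most $2e^{-2\Lambda}+s\delta_{c-1}\le\delta_c$. The degree is at most
$$2q\sqrt{2s\Lambda/E}\cdot3E=\sqrt{72q^2\Lambda sE}=E_c.\qquad\square$$

**Lemma A.2 (Real phases).** *Let $P$ be a real polynomial of degree at most $c\ge1$ in $4t$ Boolean variables, where $t\ge2$, and let $0<\delta\le1/2$. There is a finitely supported random complex polynomial $\Psi$ of degree at most*
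$$C_c\big(t\log(t/\delta)\big)^{1-2^{-c}}\log^3t$$
*such that, for every $x$, we have $|\Psi(x)-e(P(x))|\le1/(16t)$ with probability at least $1-\delta$.*

*Proof.* By Chebyshev's estimate, there is $q_*=O_c(\log t)$ such that the product $L$ of the primes up to $q_*$ is at least $32\pi t(4t+1)^c$. Round each coefficient of $P$ to a multiple of $1/L$. This gives an integer polynomial $P'$ with
$$|e(P(x))-e(P'(x)/L)|\le2\pi(4t+1)^c/L\le1/(16t).$$
The integers $L/q$, for primes $q\le q_*$, have greatest common divisor one. Hence $1/L=\sum_qk_q/q$ for some integers $k_q$, and
$$e(P'/L)=\prod_{q\le q_*}e(k_qP'/q).$$
Each factor is a function of $P'$ modulo $q$. Apply Lemma A.1 to each, with $\Lambda$ a sufficiently large $c$-dependent multiple of $\log(t/\delta)$, and multiply the resulting polynomials. A union bound gives failure probability at most $\delta$. The total degree is at most $q_*(288q_*^2\Lambda t)^{1-2^{-c}}$, as required. $\square$

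## B THE ONE-HIDDEN-LAYER CONSTRUCTION

### B.1 CHARACTERS OF WORDS IN A NILPOTENT GROUP

The following lemma is a form of the classical polynomiality of coordinates in nilpotent groups [16]. We include a direct proof.

**Lemma B.1 (Polynomial character values).** *Let $N$ be nilpotent of class at most $c$, let $H\le N$, and let $\chi$ be a homomorphism from $H$ to the unit circle. For any $f_1,\dots,f_s\in N$ there is a real polynomial $P$ of degree at most $c$ such that*
$$\chi(f_1^{x_1}\cdots f_s^{x_s})=e(P(x))$$
*for every $x\in\{0,1\}^s$ for which this product lies in $H$.*

*Proof.* Work in the real algebra on noncommuting variables $X_1,\dots,X_s$, with all words of length greater than $c$ set to zero. Let $I$ be the ideal generated by the variables, and let $\Gamma$ be the group generated by the elements $1+X_i$. By Magnus's theorem [14, Chapter 5], $\Gamma$ is free nilpotent of class $c$ on these generators. Thus there is a homomorphism $\pi:\Gamma\to N$ with $\pi(1+X_i)=f_i$.

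Put $K_j=\pi^{-1}(H)\cap(1+I^j)$, so $K_1=\pi^{-1}(H)$ and $K_{c+1}=1$. Taking the component of word length $j$ is a homomorphism from $K_j$ into a finite-dimensional integer lattice, with kernel $K_{j+1}$. Choose elements $k_{j,i}\in K_j$ whose length-$j$ components form a basis of the image. These components are linearly independent over $\mathbb R$. Choose real linear functionals $\ell_{j,i}$ dual to them.

Call an algebra-valued polynomial in $x$ *graded* if, for every $j$, its length-$j$ component has degree at most $j$ in $x$. Products of graded polynomials are graded. If $k\in1+I^j$ and $p(x)$ is a real polynomial of degree at most $j$, then
$$k^{p(x)}:=\sum_{h=0}^c\binom{p(x)}h(k-1)^h$$
is graded. It equals the ordinary power whenever $p(x)$ is an integer.

Start with the graded polynomial $W_1(x)=\prod_i(1+x_iX_i)$. For $j=1,\dots,c$, define
$$p_{j,i}=\ell_{j,i}(\text{length-}j\text{ component of }W_j),\qquad W_{j+1}=\Big(\prod_ik_{j,i}^{-p_{j,i}}\Big)W_j.$$
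Inductively, $W_j$ is graded and $\deg p_{j,i}\le j$.

Suppose $x$ is Boolean and $\prod_if_i^{x_i}\in H$, so that $W_1(x)\in K_1$. Whenever $W_j(x)\in K_j$, the numbers $p_{j,i}(x)$ are the integer coordinates of its length-$j$ component, and therefore $W_{j+1}(x)\in K_{j+1}$. Hence $W_{c+1}(x)=1$. Writing $\chi(\pi(k_{j,i}))=e(\omega_{j,i})$, we obtain
$$\chi(\pi(W_1(x)))=e\Big(\sum_{j,i}\omega_{j,i}\,p_{j,i}(x)\Big).\qquad\square$$

### B.2 PROOF OF THEOREM 3.1

**Binary codes.** Take a composition series of $N$, with factors of prime orders $p_1,p_2,\dots$. Every element is a product $h_1^{e_1}h_2^{e_2}\cdots$ with fixed $h_i$ and $0\le e_i<p_i$. Expand the exponents in binary. Since $\sum_i\lceil\log_2p_i\rceil\le2t$, there are $g_1,\dots,g_{2t}\in N$ and a code $\mathbf x:N\to\{0,1\}^{2t}$ with $y=\prod_ig_i^{\mathbf x(y)_i}$ for every $y\in N$.

**Levels.** Let $N=N_1\ge\dots\ge N_{c+1}=1$ be the lower central series. Fix a representative $\mathrm{rep}_\ell(y)$ of each coset $yN_\ell$, and put
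$$d_\ell(y)=\mathrm{rep}_\ell(y)^{-1}y\in N_\ell.$$

For each $\ell$, choose a list $\mathcal X_\ell$ of $2t$ characters of $N_\ell/N_{\ell+1}$ such that every nonidentity element $g$ has $\operatorname{Re}\chi(g)\le1/2$ for some $\chi\in\mathcal X_\ell$. Such a list exists. A uniform character has $\mathbb E\operatorname{Re}\chi(g)=0$, so it satisfies the inequality with probability at least $1/3$. A random list therefore fails with probability at most $2^t(2/3)^{2t}<1$. We regard these characters as defined on $N_\ell$.

**Phases.** Write $\varphi_{a,j}(y)=g\,\vartheta(y)$. For $h,y\in N$,
$$h^{-1}\varphi_{a,j}(y)=\Big(\prod_ig_i^{\mathbf x(h^{-1})_i}\Big)\,g\,\Big(\prod_i\vartheta(g_i)^{\mathbf x(y)_i}\Big).$$
Apply Lemma B.1 with $H=N_\ell$ and $\chi\in\mathcal X_\ell$, fixing the exponent of the middle factor to one. We obtain a real polynomial $P_{a,j,\ell,\chi}$ of degree at most $c$ in $4t$ variables such that
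$$e\big(P_{a,j,\ell,\chi}(\mathbf x(h^{-1}),\mathbf x(y))\big)=\chi\big(h^{-1}\varphi_{a,j}(y)\big)\quad\text{whenever }h^{-1}\varphi_{a,j}(y)\in N_\ell.\tag{B.1}$$
Let $\Psi_{a,j,\ell,\chi}$ be its approximation from Lemma A.2, with $\delta=\varepsilon/(2ct^2)$. All these polynomials have degree at most
$$\Delta=O_c\big((t\log(t/\varepsilon))^{1-2^{-c}}\log^3t\big).$$

For an operand $b$ and a candidate label $z$, set
$$\zeta_{j,\ell}(b,z)=\big(\mathbf x(\mathrm{rep}_\ell(\iota_jz)^{-1}),\ \mathbf x(y_j(b))\big).$$
Call $(a,b)$ *good* if the true label $z_*=B(a,b)$ satisfies
$$\big|\Psi_{a,j,\ell,\chi}(\zeta_{j,\ell}(b,z_*))-\chi(d_\ell(\iota_jz_*))\big|\le\frac1{16t}\qquad\text{for all }j,\ell,\chi.\tag{B.2}$$
By (2.2), identity (B.1) applies with $h=\mathrm{rep}_\ell(\iota_jz_*)$ and $y=y_j(b)$. There are at most $2ct^2$ conditions in (B.2), so each pair is good with probability at least $1-\varepsilon$. Separately for each $a$, fix an outcome of its polynomials for which the good $b$ have $\mu_a$-measure at least $1-\varepsilon$.

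**Logits.** Define
$$s_{j,\ell}(a,b,z)=\sum_{\chi\in\mathcal X_\ell}\operatorname{Re}\Big[\overline{\chi(d_\ell(\iota_jz))}\ \Psi_{a,j,\ell,\chi}(\zeta_{j,\ell}(b,z))\Big].$$
This score depends on $z$ only through the coset $\iota_j(z)N_{\ell+1}$. Let $s_{\max}$ bound the absolute values of all the scores. Choose $T>\max\{1,8c\,s_{\max}\}$, and put
$$F_z(a,b)=\sum_{j=1}^r\sum_{\ell=1}^cT^{c-\ell}s_{j,\ell}(a,b,z).$$

Let $(a,b)$ be good and $z\ne z_*$. A coordinate $j$ with $\iota_jz=\iota_jz_*$ contributes equally to both logits. For any other coordinate, let $\ell\le c$ be the largest index with $\iota_j(z)N_\ell=\iota_j(z_*)N_\ell$. The scores of the two labels agree at levels $1,\dots,\ell-1$.

At level $\ell$, the two labels have the same representative, so the polynomials are evaluated at the same point. The element $g=d_\ell(\iota_jz)^{-1}d_\ell(\iota_jz_*)$ is nontrivial modulo $N_{\ell+1}$. By (B.2),
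$$s_{j,\ell}(a,b,z_*)-s_{j,\ell}(a,b,z)\ge\sum_{\chi\in\mathcal X_\ell}(1-\operatorname{Re}\chi(g))-2t\cdot\frac2{16t}\ge\frac14.$$
The later levels change the logit difference by at most $2c\,s_{\max}T^{c-\ell-1}<T^{c-\ell}/4$. Thus coordinate $j$ strictly favors $z_*$. The label code is injective, so at least one such coordinate exists. Every good pair is therefore predicted correctly.

**Gates.** Expand each $\Psi$ into monomials. The coefficient of a monomial depends on $a$, and its value is a bit depending on $b$ times a bit depending on $z$. After taking real parts, each monomial contributes two terms of the form $w(z)\alpha(a)\xi(b)$, with $w,\alpha$ real and $\xi(b)\in\{0,1\}$. For $T'\ge\max_a|\alpha(a)|$,
$$\alpha(a)\xi(b)=\sigma\big(\alpha(a)+T'(\xi(b)-1)\big)-\sigma\big(-\alpha(a)+T'(\xi(b)-1)\big).$$
Both gates have the form (2.1), with a two-valued second embedding. The total number of gates is at most $8ct^2(4t+1)^\Delta$, which proves (3.1). $\square$

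## C AFFINE DESCRIPTIONS OF GROUPS AND RINGS

We prove the five parts of Proposition 3.2.

**Part 1.** Choose points $x_1,x_2,\dots\in N$ successively, each moved by the pointwise stabilizer of its predecessors. Each choice at least halves that stabilizer. By faithfulness, it becomes trivial after $r\le\log_2Q$ steps. Take $\iota_j(z)=z\cdot x_j$, $y_j(b)=b\cdot x_j$, and $\varphi_{a,j}(x)=a\cdot x$.

**Part 2.** Apply part 1 to the action of $G$ on itself by left translation.

**Part 3.** We first show that, for each minimal normal subgroup $L$, the group $G$ acts affinely on an abelian group $V_L$ of order $|L|^{O(1)}$, with $L$ acting nontrivially.

Suppose $L$ is abelian. Since $\Phi(G)=1$, some maximal subgroup $H$ does not contain $L$, and $G=LH$. Both $L$ and $H$ normalize $L\cap H$, so this intersection is trivial by minimality. Thus $G=L\rtimes H$ acts on $V_L=L$ by $(lh)\cdot x=l\,hxh^{-1}$.

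Otherwise $L=T^k$, where $T$ is nonabelian simple and $G$ permutes the factors transitively. The classification gives a subgroup $T\le A_0\le\operatorname{Aut}(T)$ of bounded index, and an $A_0$-module of order $|T|^{O(1)}$ on which $T$ acts nontrivially:

- For the alternating group of degree $d\ge7$, take $A_0=S_d$ acting on $\mathbb F_2^d$.
- For a group of Lie type ${}^d\Sigma(q)$, where $d\le3$ is the order of the twist, take the group generated by inner, diagonal, and field automorphisms. By [12, Theorem 2.5.12], it is $\operatorname{Inndiag}(T)\rtimes\operatorname{Aut}(\mathbb F_{q^d})$ and has index at most 6. (For Suzuki and Ree groups, $q^2$ is the field size.) It acts semilinearly on the Lie algebra $\mathfrak g$ of the adjoint algebraic group over $\mathbb F_{q^d}$, and $T$ acts nontrivially. A maximal unipotent subgroup of $T$ has order $q^{|\Sigma^+|}\ge q^{\dim\mathfrak g/3}$, so $|\mathfrak g|\le|T|^9$.
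- For the finitely many remaining groups, use the regular $\mathbb F_2$-module of $\operatorname{Aut}(T)$.

The normalizer of the first factor of $L$ has index $k$ in $G$ and maps to $\operatorname{Aut}(T)$. The preimage of $A_0$ therefore has index $O(k)$ in $G$. Pull the module back to this preimage and induce it to $G$. The result has order $|T|^{O(k)}=|L|^{O(1)}$, and $L$ acts nontrivially.

Now start with $K_0=G$. While $K_{i-1}\ne1$, choose a minimal normal subgroup $L_i$ of $G$ inside $K_{i-1}$. Let $K_i$ be the intersection of $K_{i-1}$ with the kernel of the action on $V_{L_i}$. Minimality gives $L_i\cap K_i=1$, so $|L_i|\le|K_{i-1}:K_i|$ and $\prod_i|L_i|\le Q$. Hence $G$ acts faithfully and affinely on $\prod_iV_{L_i}$, an abelian group of order $Q^{O(1)}$. Apply part 1.

**Part 4.** For a ring, let $N$ be its additive group, on which left multiplication is an endomorphism. For $B(a,b)=\sum_{i=0}^df_i(a)b^i$ modulo $Q$, take $N=\mathbb Z_Q^{d+1}$, $r=1$, and
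$$y(b)=(1,b,\dots,b^d),\qquad\iota(z)=(z,0,\dots,0),\qquad\varphi_a(x)=\Big(\sum_if_i(a)x_i,0,\dots,0\Big).$$

**Part 5.** The group $\Phi(G)$ is nilpotent, and $G/\Phi(G)$ has trivial Frattini subgroup. The proof of part 3 gives an affine action of $G$ on an abelian group $V$ of order $|G|^{O(1)}$, with kernel $\Phi(G)$.

Thompson's critical subgroup theorem [11, Theorem 5.3.11] states that a finite $p$-group has a characteristic subgroup of class at most 2 that contains its own centralizer. Let $U$ be the product of such subgroups for the Sylow subgroups of $\Phi(G)$. It is normal in $G$. Let $G$ act on $U\times V$, by conjugation on the first factor. The kernel is $C_{\Phi(G)}(U)=Z(U)$, which is abelian. $\square$

## D INTERPOLATION AND SAMPLING BOUNDS

*Proof of Theorem 3.3.* The number of observations in a row is hypergeometric with mean $n/Q\ge12\log Q$. It exceeds $2n/Q$ with probability at most $e^{-n/(3Q)}\le Q^{-4}$. Assume that no row does so.

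Apply Theorem 3.1 with $\mu_a$ uniform on the observed entries of row $a$, and arbitrary if there are none. The set $E$ of observed errors has at most $k=\lfloor2\varepsilon n/Q\rfloor$ entries per row. We repair them with the gates of [3, Lemma I.3].

Identify $A$ with $\{0,\dots,Q-1\}$, and split $E$ into $k$ sets with at most one entry $(a,b_a)$ in each row. For values $0\le h_a\le Q$,
$$h_a\mathbf 1\{b=b_a\}=\sigma(Q(b-b_a)+h_a)+\sigma(Q(b-b_a)-h_a)-2\sigma(Q(b-b_a)).$$
On an empty row take $h_a=0$. Thus $6k$ gates compute both $\mathbf 1_E$ and $B\mathbf 1_E$. Add
$$T\big(2zB(a,b)-z^2\big)\mathbf 1_E(a,b)$$
to logit $z$. This changes nothing outside $E$. On $E$, the added term is uniquely maximized at $z=B(a,b)$, so a large $T$ corrects every observed error. This proves (3.2).

For (3.3), we recall the counting argument of [3, Theorem 3.1]. By Warren's bound in the form that allows zero signs [6, 10], $h$ polynomials of degree at most two in $P$ real variables have at most $(Ch)^P$ sign patterns. A network with $m\le Q$ gates has $P=(3Q+1)m$ parameters. Its activation pattern is determined by $mQ^2$ linear forms. Given that pattern, its predictions are determined by at most $Q^4$ quadratic forms. Hence at most $\exp(CmQ\log Q)$ tables have EGC at most $m$.

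A fixed table that is wrong on a fraction $\eta$ of all entries interpolates with probability at most $e^{-\eta n}$. So, except with probability $Q^{-4}$, every interpolant with EGC at most $m$ has
$$\eta\le\frac{CmQ\log Q+4\log Q}{n}.$$
Its held-out error is at most $2\eta$. A union over $0\le m\le Q$ proves (3.3), which is trivial for larger EGC. The total failure probability is at most $(2Q+1)Q^{-4}\le Q^{-2}$. Substituting (3.2) gives (3.4). $\square$

*Proof of Corollary 3.4.* Take $\varepsilon=\log^{-3}Q$. Then
$$\log M_c(t,\varepsilon)=O_{c,K}\big((\log Q)^{1-2^{-c}}(\log\log Q)^5\big).$$
For a sufficiently large $C_{c,K}$, condition (3.5) gives $n\ge QM_c(t,\varepsilon)\log^3Q$. Apply (3.4).

For the converse, take any narrowest interpolating network. At least $Q/2$ rows are unobserved. Give all of them the same first-operand embedding, which preserves both width and interpolation. The labels within a column of a group table are distinct, so at most one of these rows is correct in each column. There are thus at least $(Q/2-1)Q$ held-out errors. $\square$

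## E LOWER BOUNDS FOR WEIGHT DECAY

### E.1 PROOF OF THEOREM 4.1

**The cost of memorization.** Identify $A$ with a subset of $\mathbb F_2^h$, where $Q\le2^h<2Q$. For $\xi,\zeta\in\mathbb F_2^h$, put
$$f_{\xi\zeta}(a,b)=(-1)^{\xi\cdot a+\zeta\cdot b},\qquad w_{\xi\zeta}=\sum_{(a,b)\in S}f_{\xi\zeta}(a,b)\,\mathbf e_{B(a,b)},$$
where $\mathbf e_z$ is a standard basis vector. For uniform $\xi,\zeta$, orthogonality gives
$$\mathbb E\,[w_{\xi\zeta}f_{\xi\zeta}(a,b)]=\mathbf 1_S(a,b)\,\mathbf e_{B(a,b)},\qquad\mathbb E\|w_{\xi\zeta}\|_2^2=n.$$

A product of two signs equals $(|x+y|-|x-y|)/2$. It therefore uses four gates, each with incoming norm $\sqrt{2Q}$. The displayed average uses fewer than $16Q^2$ gates. Summed over these gates, the product of incoming and outgoing norms is at most $2\sqrt{2Qn}$.

Multiply the logits by $\gamma=\log(Q/\lambda)$, and rescale each gate so that its two norms are equal. The training loss is then at most $Qe^{-\gamma}=\lambda$, and the penalty is at most $3\gamma\sqrt{Qn}$. Hence $\min J\le5\lambda\gamma\sqrt{Qn}$. Also $\min J\le J(0)=\log Q$. Every $\theta$ in the theorem therefore satisfies
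$$R(\theta)\le10\gamma\sqrt{Qn},\qquad\mathcal L_S(\theta)\le2\log Q.\tag{E.1}$$

**The correlation of one gate.** For real $x$, let $I_x(s)=\mathbf 1\{s<x\}-\mathbf 1\{s<0\}$, so that $\|I_x\|_{L^2}^2=|x|$. Integrating the derivative of $\sigma$ gives
$$\sigma(x+y+\beta)-\sigma(x+\beta)-\sigma(y+\beta)+\sigma(\beta)=\int I_x(s)\,I_y(-\beta-s)\,ds.$$
With $x=u(a)$ and $y=v(b)$, the right side is a matrix of inner products. Its nuclear norm is at most $\sqrt{\|u\|_1\|v\|_1}\le\sqrt{Q\|u\|_2\|v\|_2}$.

The matrices $\sigma(u(a)+\beta)-\sigma(\beta)$ and $\sigma(v(b)+\beta)-\sigma(\beta)$ have nuclear norms at most $\sqrt Q\|u\|_2$ and $\sqrt Q\|v\|_2$. Adding the three bounds,
$$\big\|\big(\sigma(u(a)+v(b)+\beta)-\sigma(\beta)\big)_{a,b}\big\|_*\le3\sqrt Q\,\|(u,v)\|_2.$$

By (4.1), the matrix $(\Pi w)(B(a,b))$ has operator norm at most $\tau\|w\|_2$. Its entries sum to zero, because the rows of $B$ are permutations. Pairing the two matrices and summing over gates yields
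$$\frac1{Q^2}\sum_{a,b}(\Pi F(a,b))_{B(a,b)}\le\frac{3\tau}{Q^{3/2}}\sum_j\|w_j\|_2\|(u_j,v_j)\|_2\le\frac{3\tau R(\theta)}{Q^{3/2}}\le\frac{30\tau\gamma\sqrt n}{Q}.$$

**Held-out loss.** Restrict the softmax denominator to the block of the true label and apply Jensen's inequality. The loss at $(a,b)$ is then at least $\log k-(\Pi F(a,b))_{B(a,b)}$. Since losses are nonnegative, $\mathcal L_{\rm out}$ is at least the full-table mean loss minus $(n/Q^2)\mathcal L_S$. By (E.1),
$$\mathcal L_{\rm out}\ge\log k-\frac{30\tau\gamma\sqrt n}{Q}-\frac{2n\log Q}{Q^2}.$$
Taking $u$ supported on one row in (4.1) shows that $\tau\ge1$. The last term is therefore at most $2\tau\gamma\sqrt n/Q$, which proves (4.2). $\square$

### E.2 PROOF OF COROLLARY 4.2

We first recall the mixing argument of [13].

**Lemma E.1 (Mixing).** *Let $H\ne1$ be normal in $G$, and partition $G$ into cosets of $H$. If every irreducible complex representation that is nontrivial on $H$ has dimension at least $D$, then $\tau\le\sqrt{Q/D}$ for $B_G$.*

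*Proof.* Let $\Pi w=w$, $\|w\|_2\le1$, and $W(a,b)=w(ab)$. The matrix $W^{\mathsf T}W$ commutes with left translations and has trace at most $Q$. Its eigenspaces for nonzero eigenvalues lie in the span of the rows of $W$. Those rows have mean zero on every coset of $H$, so the eigenspaces contain no nonzero $H$-fixed vector. Each therefore has dimension at least $D$, and $\|W\|_{\rm op}^2\le Q/D$. $\square$

For $\mathrm{PSL}_2(p)$ with $p\ge5$, take $H=G$. Frobenius's bound $D\ge(p-1)/2$ gives $\tau=O(Q^{1/3})$, and $k=Q$.

For $\mathrm{AGL}_1(p)$, take the translation subgroup. The only irreducible representation that is nontrivial on it has dimension $p-1$. Thus $\tau\le\sqrt p=O(Q^{1/4})$ and $k=p\ge\sqrt Q$. Theorem 4.1 now gives the first two claims.

For the third, we use [5, Theorem 2] with accuracy $1/2$. It states the following. Suppose a random $d\times d$ unitary $U$ satisfies $\mathbb E\,UXU^*=(\operatorname{tr}X)I/d$ for all $X$, and let $h\ge Cd\log^6d$. With positive probability, independent copies $U_1,\dots,U_h$ satisfy
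$$\Big\|\frac1h\sum_{i=1}^hU_ivv^*U_i^*-\frac Id\Big\|_{\rm op}\le\frac1{2d}\qquad\text{for all unit vectors }v.$$

Let $U$ be a uniform element of $\mathrm{AGL}_1(p)$, acting on the sum-zero subspace of $\mathbb C^p$. This representation is irreducible of dimension $d=p-1$, so Schur's lemma gives the hypothesis. Take $p\le h=O(p\log^6p)$ large enough, fix a successful outcome, and use its first $p$ affine maps as the rows of $B$. For sum-zero unit vectors $v,w$,
$$\sum_a\Big|\sum_bv(b)\,w(B(a,b))\Big|^2\le\sum_{i=1}^h|\langle w,U_iv\rangle|^2\le\frac{3h}{2d}=O(\log^6p).$$
The constant component of a general $v$ contributes nothing. With all labels in one block, Cauchy–Schwarz gives $\tau=O(\log^3p)$, and Theorem 4.1 proves the third claim.

This table is affine over $N=\mathbb Z_p$. The two group laws are covered by Proposition 3.2(3). $\square$

## F THE RANK OF EXACT REALIZATIONS

*Proof of Proposition 3.5.* Let $\rho=\sum_j\operatorname{rank}h_j$. Factoring the matrices writes $F_z(a,b)$ as a sum of $\rho$ products $u_i(a)v_i(b)w_i(z)$. Add one more product, a small class bias that follows the tie order, so that every correct label wins strictly. Put $m=\rho+1$. We may assume $Q\ge m+1$, since otherwise the claim follows from $D\le Q$.

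Set $x(z)=(w(z),1)\in\mathbb R^{m+1}$. A small perturbation of $u,v,w$ preserves the strict inequalities and puts each of the families $u(a)$, $v(b)$, and $x(z)$ in general linear position. The four-linear form
$$\Theta(u,v,x,x')=\sum_{i=1}^mu_iv_i\,(x_ix'_{m+1}-x'_ix_{m+1})$$
is nonzero and antisymmetric in its last two arguments. Correctness gives
$$\Theta(u(a),v(b),x(ab),x(z'))\ge0\qquad\text{for all }a,b,z'.\tag{F.1}$$

Forster's theorem [9] applies to any family of at least $d$ vectors in general linear position in $\mathbb R^d$. It gives an invertible linear map after which the normalized vectors have second-moment matrix $I/d$. Apply it to each of the three families, and transform $\Theta$ accordingly. Normalization multiplies vectors by positive scalars, so (F.1) and antisymmetry persist. Finally, scale $\Theta$ to have Frobenius norm one.

For independent uniform $a,b,z,z'$, define
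$$Y=\Theta(u(a),v(b),x(ab),x(z')),\qquad Y_0=\Theta(u(a),v(b),x(z),x(z')).$$
Then $0\le Y\le1$. Antisymmetry gives $\mathbb EY_0=0$, and the second-moment identities give $\mathbb EY_0^2\ge(m+1)^{-4}$.

Lemma E.1 with $H=G$ implies, for real functions $f,g,h$ and normalized $L^2$ norms,
$$\big|\mathbb Ef(a)g(b)h(ab)-\mathbb Ef\,\mathbb Eg\,\mathbb Eh\big|\le D^{-1/2}\|f\|\|g\|\|h\|.$$
For fixed $z'$, the remaining trilinear form has Frobenius norm at most one, and its arguments are unit vectors. Applying the inequality coordinatewise and then Cauchy–Schwarz gives $|\mathbb EY-\mathbb EY_0|\le D^{-1/2}$. The same argument for the tensor squares of the form and the vectors gives $|\mathbb EY^2-\mathbb EY_0^2|\le D^{-1/2}$. Therefore
$$D^{-1/2}\ge\mathbb EY\ge\mathbb EY^2\ge(m+1)^{-4}-D^{-1/2}.$$
It follows that $\rho+2=m+1\ge(D/4)^{1/8}$. $\square$
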